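# The exact limit on integral square error for stable dead-time processes under prescribed gain and phase margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the infimum of the step-response integral square error (ISE) over all linear time-invariant (LTI) controllers that meet prescribed gain and phase margins. The process is any stable single-input single-output rational system with dead time $\theta$, right half-plane zeros $z_i$, and no zeros on the imaginary axis. The infimum is $\kappa\,(\theta+2\sum 1/z_i)$, where $\kappa$ depends only on the margins. Although the design problem is not convex, $\kappa$ is determined by a planar obstacle problem: it is the time at which a Hele-Shaw flow with an absorbing boundary first reaches a marked point. Conformal maps give internal model controllers that approach the infimum. The same method determines the best worst-case ISE over a set of constant gain and phase perturbations. Closed forms for $\kappa$ are given for a gain margin alone and for a sensitivity bound. Finally, for a first order plus time delay process, a fixed phase margin below $90^\circ$ and a growing gain margin, the fractional order filter has the optimal ISE growth exponent when gain and phase vary together, but not when they vary separately.

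## 1. Introduction

Internal model control (IMC) designs a controller in two steps [1, 2]. The minimum phase part of the process is inverted, and a filter is then added for robustness. For a stable process the first step is optimal. Without a robustness requirement, the infimum of the ISE is the *effective delay* $\theta_e=\theta+2\sum 1/z_i$ [2, 3, 4]. In the second step, the form of the filter is chosen by the designer.

Ho et al. [5] and Kaya [6] tune integer order filters to a gain margin $A_m$ and a phase margin $\phi_m$. Ho, Lim and Xu [7] minimize the ISE under these margins within the PID class. Arya and Chakrabarty [8] use the fractional order (FO) filter $1/(\lambda s^\beta+1)$, whose two parameters allow both margins to be assigned for a first order plus time delay (FOPTD) process. Their construction leads to the question studied here: among all filters with the required margins, which is best, and how close to it is the fractional one?

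Existing theory answers neighbouring questions. Conformal mapping decides which margins are feasible, without regard to the ISE [9, 10]. Convex optimization computes exact trade-offs for specifications that are convex in the IMC parameter [11], but gain and phase margins are not of this kind. The robust $H_2$ conditions of [12] are exact for richer perturbation classes than a constant gain. To my knowledge, the exact trade-off between ISE and classical margins over all LTI controllers has not been determined.

This paper determines it for stable scalar rational processes with dead time and no zeros on the imaginary axis.

1. The infimum of the nominal ISE is $\kappa\theta_e$, where $\kappa$ is a Hele-Shaw hitting time that depends only on the margins. More generally, the attainable strict bounds on the ISE of all the perturbed loops are characterized exactly (Theorem 2.5.1).
2. The margins cost nothing exactly when $A_m\le2$ and $\phi_m\le60^\circ$. For a gain margin alone, $\kappa$ has an elementary parametric formula and grows like $0.4215\sqrt{A_m}$ (Corollary 2.5.1, Theorem 2.6.1).
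3. For FOPTD processes, fixed $\phi_m<90^\circ$ and $A_m\to\infty$, the ISE growth exponents of the first order filter, the FO filter and the best LTI controller are found (Theorem 2.7.1).

Several tools are borrowed. Subharmonic functions were applied to feedback limitations in [13], and their duality with analytic discs is due to Poletsky [14]. The obstacle formulation of Hele-Shaw flow is classical; see [15]. Simple connectivity of the fluid region is proved in [15, 16] up to the time at which the fluid reaches the boundary. Here it is needed beyond that time, and it is proved by a nodal set argument of the kind used in [17].

Section 2 contains the formulation, the proofs and the design steps. Section 3 revisits the examples of [8], and Section 4 discusses the scope of the results.

## 2. Internal Model Controller

Let $\mathbb C_+$ be the open right half-plane and $\mathbb D$ the unit disc. Write $\|h\|^2=\frac1{2\pi}\int|h(j\omega)|^2d\omega$. The symbol $C_0$ denotes a constant that may change from line to line. The process is

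$$G_p=G_mB,\qquad B(s)=e^{-\theta s}\prod_i\frac{z_i-s}{z_i+s},\qquad \theta_e=-B'(0)=\theta+2\sum_i\frac1{z_i}. \tag{1}$$

Here $\theta\ge0$, and the finite list of points $z_i\in\mathbb C_+$ is closed under conjugation. The factor $G_m$ is real, rational and proper, with no poles or zeros in $\operatorname{Re}s\ge0$. We assume $\theta_e>0$.

The stabilizing LTI controllers are $C=Q/(1-G_pQ)$ with real $Q\in H^\infty$ [2]. The complementary sensitivity is $T=G_pQ$.

### 2.1 Margin specifications

If the process is multiplied by a constant $k\ne0$, the sensitivity becomes $S_k=F_k(T)$, where

$$F_k(z)=\frac{1-z}{1+(k-1)z}.$$

The perturbed loop is stable exactly when $1/(1+(k-1)T)$ is in $H^\infty$. Necessity holds because this function equals $S_k+(1-S_k)/k$.

A *specification* is a compact connected set $K\subset\mathbb C\setminus\{0\}$ that is symmetric about the real axis, contains $1$ and some other point, and does not separate $0$ from $\infty$. We call $Q$ *robust* if the loop is stable for every $k\in K$. For $A_m>1$ and $0<\phi_m<\pi$, the independent and simultaneous margins are

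$$K_{\rm ind}=[1,A_m]\cup\{e^{j\alpha}:|\alpha|\le\phi_m\},\qquad K_{\rm sim}=\{\rho e^{j\alpha}:1\le\rho\le A_m,\ |\alpha|\le\phi_m\}.$$

The set $E=\{1/(1-k):k\in K\}$ is a continuum on the Riemann sphere and contains $\infty$. Let $\Omega$ be the component of its complement that contains $0$. Then $\Omega\ne\mathbb C$ is simply connected, is symmetric, and contains $1$.

The closure of $T(\mathbb C_+)$ is connected and contains $0$. Hence **$Q$ is robust exactly when $T(\mathbb C_+)$ is relatively compact in $\Omega$.** For $K_{\rm ind}$,

$$\Omega=\mathbb C\setminus\Big(\big(-\infty,-\tfrac1{A_m-1}\big]\cup\big\{\tfrac12+jy:|y|\ge\tfrac12\cot\tfrac{\phi_m}2\big\}\Big). \tag{2}$$

The ISE of the loop with factor $k$ is $J_k(Q)=\|F_k(T)/s\|^2$. The nominal ISE is $J_1$, and $J_{\bar k}=J_k$.

### 2.2 Design philosophy

The search over controllers will be replaced by a search over subharmonic functions on $\Omega$. Let $\mu$ be a probability measure on $K$ that is invariant under conjugation, and put

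$$\psi(z)=\int|F_k(z)|^2\,d\mu(k),\qquad z\in\Omega.$$

The nominal problem is the case $\mu=\delta_1$, for which $\psi=|z-1|^2$.

For $q>0$, let $u$ be the greatest function on $\Omega$ such that

$$u\le\psi,\qquad u_0:=u-2q\log|z|\ \text{ is subharmonic in }\Omega. \tag{3}$$

Put $v=v_{\mu,q}=\psi-u$ and $D_{\mu,q}=\{v>0\}$, with $v(0)=+\infty$. Let $g$ be the Green function of $\Omega$ with pole at $0$. Since $\psi-2qg$ satisfies (3),

$$0\le v\le2qg. \tag{4}$$

In particular, $\{v\ge\delta\}$ is compact in $\Omega$ for every $\delta>0$.

We use the following classical fact [15, 18]. The greatest subharmonic minorant of a smooth function is locally $C^{1,1}$, and it is harmonic wherever it lies strictly below that function. This applies to $u_0$. The obstacle $\psi-2q\log|z|$ is infinite at $0$, but its subharmonic minorants are uniformly bounded above near $0$. It can therefore be smoothed there without changing them. Thus $u_0$ is locally $C^{1,1}$ in $\Omega$ and harmonic in $D_{\mu,q}$.

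The class (3) shrinks as $q$ increases, so $D_{\mu,q}$ grows. Define

$$\kappa_\mu=\inf\{q>0:1\in D_{\mu,q}\},\qquad \kappa(K)=\kappa_{\delta_1}. \tag{5}$$

For $\mu=\delta_1$ we have $\Delta v=4\chi_{\{v>0\}}-4\pi q\delta_0$ in $\Omega$, and $v=0$ on $\partial\Omega$. This is the weak form of a Hele-Shaw flow. Fluid of area $\pi q$ is injected at $T=0$ and is absorbed wherever it meets $\partial\Omega$. The number $\kappa(K)$ is the time at which it reaches $T=1$.

Before that time, $u$ will give a lower bound for every controller. After that time, a level set of $v$ will give a controller.

### 2.3 Finding a lower bound

**Lemma 2.3.1 (Lower bound).** *Suppose $v_{\mu,q}(1)=0$. Let $T=BT_0$ with $T_0\in H^\infty$, and let $T(\mathbb C_+)$ be relatively compact in $\Omega$. Then*

$$I:=\frac1{2\pi}\int\frac{\psi(T(j\omega))}{\omega^2}\,d\omega\ \ge\ q\theta_e .$$

*For $\mu=\delta_1$ it is enough that $T(\mathbb C_+)\subset\Omega$.*

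*Proof.* Assume $I<\infty$. Since $|1-T|^2\le C_0\psi(T)$, the function $e=(1-T)/s$ belongs to $H^2$. Every $H^2$ function satisfies $\sqrt\sigma\,e(\sigma)\to0$ as $\sigma\downarrow0$. Hence $|1-T(\sigma)|^2=o(\sigma)$.

Near $1$, the function $v$ is nonnegative and $C^{1,1}$, and $v(1)=0$. Both $v$ and $\psi$ are therefore $O(|z-1|^2)$. It follows that $u(T(\sigma))=o(\sigma)$.

The function

$$U=u_0\circ T+2q\log|T_0|$$

is subharmonic in $\mathbb C_+$. It is bounded above, because $u_0$ is bounded above on compact subsets of $\Omega$. When $\mu=\delta_1$, (3) shows that $u_0$ is bounded above on all bounded subsets of $\Omega$, which covers the last assertion of the lemma.

Away from the zeros of $T$, we have $U=u(T)-2q\log|B|$. Its upper boundary limits are thus at most $\psi(T(j\omega))$ almost everywhere. The Poisson inequality gives, for small $\sigma>0$,

$$u(T(\sigma))-2q\log B(\sigma)\le\frac\sigma\pi\int\frac{\psi(T(j\omega))}{\sigma^2+\omega^2}\,d\omega\le2\sigma I .$$

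The left side is $2q\theta_e\sigma+o(\sigma)$. Divide by $2\sigma$ and let $\sigma\downarrow0$. ∎

### 2.4 Finding the filter

For $h\in H^\infty(\mathbb D)$ put

$$N(h)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|h(e^{jt})|^2}{|1-e^{jt}|^2}\,dt .$$

If $N(h)<\infty$, then $h=(1-w)\sum_{n\ge0}e_nw^n$ and $N(h)=\sum|e_n|^2$.

Let $\mathcal A$ be the class of functions $f$ that are holomorphic near $\overline{\mathbb D}$, have real Taylor coefficients, and satisfy

$$f(0)=0,\qquad f(1)=1,\qquad f(\overline{\mathbb D})\subset\Omega .$$

For $f\in\mathcal A$ put $c_k(f)=N(F_k\circ f)$. These numbers do not involve the process.

**Lemma 2.4.1 (Substitution of the all-pass factor).** *If $N(h)<\infty$, then $\|h(B)/s\|^2=\theta_eN(h)$.*

*Proof.* Let $\chi=(1-B)/s\in H^2$. On the imaginary axis $\bar B\chi=\chi(-s)$, which is orthogonal to $H^2$. The functions $B^n\chi$, $n\ge0$, are therefore orthogonal. By the Poisson formula and monotone convergence,

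$$\|\chi\|^2=\frac1\pi\int\frac{1-\operatorname{Re}B(j\omega)}{\omega^2}\,d\omega=\lim_{\sigma\downarrow0}\frac{1-B(\sigma)}\sigma=\theta_e .$$

Now use $h(B)/s=\sum e_nB^n\chi$. ∎

**Lemma 2.4.2 (Realization).** *Let $f\in\mathcal A$ and $\eta>0$. There is a polynomial $p\in\mathcal A$ with the following property. For every process (1), every integer $n$ exceeding the relative degree of $G_m$, and all sufficiently small $\varepsilon>0$, the controller*

$$Q=\frac{p(W)}{G_p},\qquad W(s)=\frac{B(s)}{(1+\varepsilon s)^n}, \tag{6}$$

*is robust and satisfies $|J_k(Q)/\theta_e-c_k(f)|<\eta$ for all $k\in K$.*

*Proof.* The Taylor polynomials of $f$, divided by their values at $1$, converge to $f$ uniformly near $\overline{\mathbb D}$. One of them, $p$, lies in $\mathcal A$ and has $|c_k(p)-c_k(f)|<\eta/2$ on $K$.

Since $p(0)=0$,

$$Q=\frac{p(W)}{W}\cdot\frac1{G_m(1+\varepsilon s)^n}\in H^\infty .$$

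The range of $T=p(W)$ lies in $p(\overline{\mathbb D})$, so $Q$ is robust. For $k\in K$ and $\varepsilon\le1$,

$$|F_k(p(W(j\omega)))|\le C_0|1-W(j\omega)|\le C_0\min(1,|\omega|).$$

Dominated convergence and Lemma 2.4.1 give $J_k(Q)\to\theta_ec_k(p)$ as $\varepsilon\to0$, uniformly in $k$. ∎

The next lemma is what allows a filter to be built without adding right half-plane zeros to those of the process.

**Lemma 2.4.3 (Level sets have no holes).** *The function $v$ has no critical point in $D_{\mu,q}\setminus\{0\}$. For every $\delta>0$, the set $\{v>\delta\}$ is a smoothly bounded Jordan domain that contains $0$ and is relatively compact in $\Omega$.*

*Proof.* Write $D=D_{\mu,q}$. In $D\setminus\{0\}$ the function $v$ is subharmonic. By (4) it tends to $0$ at the boundary of each component of $D$. Every component must therefore contain $0$, so $D$ is connected.

Suppose $\nabla v(z_0)=0$ with $z_0\in D\setminus\{0\}$. Define

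$$h(z)=v(z)-v(z_0)-\int|F_k(z)-F_k(z_0)|^2\,d\mu(k).$$

The integral differs from $\psi$ by a harmonic function, so $h+u$ is harmonic. Thus $h$ is superharmonic in $\Omega$, harmonic in $D\setminus\{0\}$, and infinite at $0$. Moreover $h(z_0)=0$ and $\nabla h(z_0)=0$.

The set $\{h>0\}$ lies in the compact subset $\{v\ge v(z_0)\}$ of $D$. By the maximum principle, each of its components contains $0$. Hence $\{h>0\}$ is connected.

In a suitable holomorphic coordinate $\xi$ centred at $z_0$, we have $h=\operatorname{Re}\xi^n$ with $n\ge2$. Take the bisecting rays of two different positive sectors and join them by an arc in $\{h>0\}$. This gives a Jordan curve $\Gamma\subset\{h>0\}\cup\{z_0\}$ that coincides with the two rays near $z_0$.

Each side of $\Gamma$ at $z_0$ contains a negative sector, so $h$ takes negative values inside $\Gamma$. But the inside of $\Gamma$ lies in $\Omega$, because $\Omega$ is simply connected. Since $h\ge0$ on $\Gamma$, this contradicts the minimum principle.

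Consequently the smooth function $e^{-v/q}=|z|^2e^{(u_0-\psi)/q}$ on $D$ has exactly one critical point, a nondegenerate minimum at $0$. Its sublevel sets $\{v\ge\delta\}$ are compact. By the Morse lemma and [19, Theorem 3.1], they are smooth closed discs. ∎

**Lemma 2.4.4 (Cost of the conformal filter).** *Suppose $0<\delta<v_{\mu,q}(1)$. Let $\Phi$ map $\mathbb D$ conformally onto $\{v>\delta\}$, with $\Phi(0)=0$ and $\Phi'(0)>0$. Then $r=\Phi^{-1}(1)$ lies in $(0,1)$, the function $f(w)=\Phi(rw)$ belongs to $\mathcal A$, and*

$$\int c_k(f)\,d\mu(k)<q .$$

*Proof.* The domain is symmetric, so $\Phi$ has real coefficients and maps $(-1,1)$ increasingly onto the real points of the domain. This proves the first two assertions.

The map $\Phi$ is continuous on $\overline{\mathbb D}$. The function $u(\Phi(w))-2q\log|w|$ is harmonic in $\mathbb D$, with boundary values $\psi\circ\Phi-\delta$. Evaluating it at $w=r$ gives

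$$\frac{1-r^2}{2\pi}\int\frac{\psi(\Phi(e^{jt}))}{|e^{jt}-r|^2}\,dt=\delta-v(1)+q\log r^{-2}<q\log r^{-2}. \tag{7}$$

Since $F_k(1)=0$, the function $h_k(w)=F_k(\Phi(w))/(r-w)$ is holomorphic in $\mathbb D$. Its quadratic means increase with the radius, so

$$c_k(f)=\frac{r^2}{2\pi}\int|h_k(re^{jt})|^2dt\le\frac{r^2}{2\pi}\int|h_k(e^{jt})|^2dt .$$

Integrate in $\mu$ and use (7):

$$\int c_k(f)\,d\mu<q\,\frac{r^2\log r^{-2}}{1-r^2}\le q.\qquad∎$$

### 2.5 Finding the attainable ISE

Let $K_0\subset K$ be nonempty, closed and symmetric. Let $\mathcal M$ be the set of conjugation-invariant probability measures on $K_0$. It is convex, compact and metrizable in the weak topology.

**Lemma 2.5.1 (Continuous choice of filters).** *Let $q(\mu)>0$ be continuous on $\mathcal M$, with $1\in D_{\mu,q(\mu)}$ for every $\mu$. There are $f_\mu\in\mathcal A$ such that $\int c_k(f_\mu)\,d\mu<q(\mu)$ and $c_k(f_\mu)$ is jointly continuous in $(k,\mu)$.*

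*Proof.* Divide $\psi$, $u$ and $v$ by $q(\mu)$, keeping the same letters. Then (3) and (4) hold with $q=1$. Let $\mu_n\to\mu$, so that $\psi_n\to\psi$ locally uniformly.

Fix $\eta>0$. Put $X=\{g\ge\eta\}$ and $\epsilon_n=\max_X|\psi_n-\psi|$. By (4), the open set $\{v_n>2\eta\}$ lies in $X$. On this set $u-u_n$ is subharmonic, because the logarithms cancel. On the rest of $X$,

$$u-u_n\le\psi-\psi_n+2\eta\le\epsilon_n+2\eta .$$

The maximum principle extends this bound to all of $X$, and the roles of $u$ and $u_n$ can be exchanged. Hence $|v_n-v|\le2\epsilon_n+2\eta$ on $X$. Outside $X$, (4) gives $|v_n-v|\le2\eta$. Thus $v_n-v\to0$ uniformly on $\Omega$.

It follows that $v(1)$ has a positive minimum over $\mathcal M$. Fix $\delta>0$ below this minimum, and take $f_\mu$ from Lemma 2.4.4 for the domain $\{v>\delta\}$.

Every compact subset of $\{v>\delta\}$ eventually lies in $\{v_n>\delta\}$. By Lemma 2.4.3, every boundary point of $\{v>\delta\}$ is a limit of points where $v<\delta$, and each such point is eventually outside $\{v_n>\delta\}$. So the domains converge in the sense of kernels.

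By Carathéodory's kernel theorem [20], $\Phi_n\to\Phi$ locally uniformly, and hence $r_n\to r$. Therefore $f_{\mu_n}\to f_\mu$ uniformly near $\overline{\mathbb D}$. This gives the joint continuity. ∎

**Theorem 2.5.1 (Exact performance limit).** *Let $G_p$ be as in (1), and let $K$ be a specification. The numbers $\kappa_\mu$ in (5) are finite, and the following statements hold.*

*(a) For every $\mu\in\mathcal M$,*

$$\inf_{Q\ \rm robust}\int J_k(Q)\,d\mu(k)=\kappa_\mu\theta_e,\qquad \kappa_\mu=\inf_{f\in\mathcal A}\int c_k(f)\,d\mu(k).$$

*In particular, taking $K_0=\{1\}$,*

$$\boxed{\ \inf_{Q\ \rm robust}J_1(Q)=\kappa(K)\Big(\theta+2\sum_i\frac1{z_i}\Big).\ }$$

*(b) Let $b$ be a continuous real function on $K_0$ with $b(\bar k)=b(k)$. There is a robust $Q$ with $J_k(Q)<b(k)\theta_e$ for all $k\in K_0$ if and only if*

$$\kappa_\mu<\int b\,d\mu\qquad\text{for all }\mu\in\mathcal M .$$

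*In particular,*

$$\inf_{Q\ \rm robust}\ \sup_{k\in K_0}J_k(Q)=\theta_e\sup_{\mu\in\mathcal M}\kappa_\mu .$$

*(c) Controllers of the form (6) suffice in (a) and (b), with polynomials $p$ that do not depend on the process.*

*Proof.* Lemma 2.3.1 applies for every $q<\kappa_\mu$. So every robust $Q$ satisfies $\int J_k\,d\mu\ge\kappa_\mu\theta_e$. By Lemma 2.4.2, every $f\in\mathcal A$ then satisfies $\int c_k(f)\,d\mu\ge\kappa_\mu$.

The class $\mathcal A$ is nonempty: it contains $\Phi(rw)$, where $\Phi$ is the normalized Riemann map of $\Omega$ and $\Phi(r)=1$. Hence $\kappa_\mu<\infty$. For $q>\kappa_\mu$, Lemmas 2.4.4 and 2.4.2 give a controller (6) with $\int J_k\,d\mu<q\theta_e$. This proves (a).

Necessity in (b) follows from (a) by integration. For sufficiency, apply Lemma 2.5.1 with $q(\mu)=\int b\,d\mu$, and put

$$\Lambda(\mu,\nu)=\int\big(c_k(f_\mu)-b(k)\big)\,d\nu(k),\qquad\mu,\nu\in\mathcal M .$$

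This function is jointly continuous and affine in $\nu$, and $\Lambda(\mu,\mu)<0$.

Ky Fan's inequality [21] states that such a function on a compact convex set satisfies

$$\min_\mu\max_\nu\Lambda(\mu,\nu)\le\max_\mu\Lambda(\mu,\mu).$$

So there is $\mu^*$ with $\max_\nu\Lambda(\mu^*,\nu)<0$. Taking $\nu=(\delta_k+\delta_{\bar k})/2$ gives $\max_{K_0}(c_k(f_{\mu^*})-b(k))<0$. Lemma 2.4.2 supplies the controller. The worst-case formula is the case of constant $b$.

The functions $f$ in both constructions are independent of the process, which proves (c). ∎

The last assertion of Lemma 2.3.1, applied to $T=f(B)$, combines with Lemma 2.4.1 to give a useful upper bound:

$$\kappa(K)\le N(1-f)\qquad\text{if }f\in H^\infty(\mathbb D),\ f(0)=0,\ f(\mathbb D)\subset\Omega. \tag{8}$$

**Corollary 2.5.1 (Margins that cost nothing).** *We have $\kappa(K)\ge1$, with equality exactly when $\mathbb D\subset\Omega$. For $K_{\rm ind}$, equality holds exactly when $A_m\le2$ and $\phi_m\le\pi/3$.*

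*Proof.* For $f\in\mathcal A$, write $1-f=(1-w)(1+e_1w+\cdots)$. Then $c_1(f)=1+\sum_{n\ge1} e_n^2\ge1$. If $\kappa=1$, a minimizing sequence converges locally uniformly to $w$, and Hurwitz's theorem gives $\mathbb D\subset\Omega$. The converse is (8) with $f=w$. The last assertion follows from (2). ∎

### 2.6 Finding $\kappa$ in closed form

**Theorem 2.6.1 (Price of a gain margin).** *Let $K=[1,A_m]$ with $A_m>2$. Choose $t_0\in(0,\pi)$ such that*

$$A_m=\frac{2(t_0-\sin t_0)}{t_0(2+\cos t_0)-3\sin t_0}. \tag{9}$$

*Then*

$$\kappa(K)=\pi\,\frac{(2+\cos t_0)\sin t_0-t_0(1+2\cos t_0)}{(\sin t_0-t_0\cos t_0)^2}. \tag{10}$$

*As $A_m\to\infty$, $\ \kappa(K)\sim\frac{3\pi}{10\sqrt5}\sqrt{A_m}$.*

*Proof.* The right side of (9) is continuous on $(0,\pi)$, with limits $\infty$ and $2$ at the ends. So $t_0$ exists. Put $a=1/(A_m-1)$, so that $\Omega=\mathbb C\setminus(-\infty,-a]$. Define

$$\gamma=\frac\pi{\sin t_0-t_0\cos t_0},\qquad R(t)=\gamma\tan\tfrac t2\,(\cos t-\cos t_0)=\gamma\big[\sin t-(1+\cos t_0)\tan\tfrac t2\big].$$

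Let $y=R$ on $[-t_0,t_0]$ and $y=0$ on the rest of the circle. Let $f=\sum_{n\ge1}b_nw^n$, where the $b_n$ are the sine coefficients of $y$. Then $b_n=O(n^{-2})$ and $\operatorname{Im}f(e^{jt})=y(t)$. Elementary integration and (9) give

$$f(1)=\frac1\pi\int_0^{t_0}y\cot\tfrac t2\,dt=1,\qquad f(-1)=-\frac1\pi\int_0^{t_0}y\tan\tfrac t2\,dt=-a .$$

It also shows that $q:=\gamma b_1$ equals the right side of (10).

*Step 1: the range of $f$.* On $(-t_0,t_0)$, the derivative $y'$ has the sign of $\cos^2t+\cos t-1-\cos t_0$. Hence there is $x_0\in(-1,1)$ with $(\cos t-x_0)y'(t)\ge0$ almost everywhere.

On the circle,

$$\operatorname{Re}\big[(1-2x_0w+w^2)f'(w)\big]=2(\cos t-x_0)y'(t).$$

Since $f'\in H^2$ and $b_1>0$, the left side is positive in $\mathbb D$. The function $1/(1-2x_0w+w^2)$ is the derivative of a conformal map onto a strip. So $f$ is close-to-convex and therefore univalent [22]. Its real values in $\mathbb D$ form the interval $(-a,1)$, and hence $f(\mathbb D)\subset\Omega$.

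For $t_0<x<\pi$, the value $f(e^{jx})$ is real. The conjugate function formula gives

$$\frac d{dx}f(e^{jx})=\frac1{4\pi}\int_0^{t_0}y(t)\Big(\frac1{\sin^2\frac{x-t}2}-\frac1{\sin^2\frac{x+t}2}\Big)dt>0 .$$

Thus $f$ maps the closed arc $t_0\le|t|\le\pi$ into $(-\infty,-a]$.

*Step 2: the local Dirichlet integral.* For $\xi\in\overline{\mathbb D}$, consider the integral studied in [23],

$$d(\xi)=\frac1{2\pi}\int\Big|\frac{f(e^{jt})-f(\xi)}{e^{jt}-\xi}\Big|^2dt=\sum_{n\ge0}\Big|\sum_{i>n}b_i\xi^{i-n-1}\Big|^2 .$$

The series converges uniformly, so $d$ is continuous on $\overline{\mathbb D}$ and subharmonic in $\mathbb D$.

Let $\xi=e^{jx}$. On the circle, $(f-f(\xi))^2/|w-\xi|^2$ equals $-w\xi$ times the square of an $H^2$ function, so it has mean zero. Using $|\zeta|^2=\operatorname{Re}\zeta^2+2(\operatorname{Im}\zeta)^2$ and then integrating by parts, we obtain

$$d(e^{jx})=\frac1{4\pi}\int\frac{(y(t)-y(x))^2}{\sin^2\frac{t-x}2}\,dt=\frac1\pi\int_{-t_0}^{t_0}(y(t)-y(x))\cot\tfrac{t-x}2\;y'(t)\,dt. \tag{11}$$

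For $|x|\le t_0$,

$$(R(t)-R(x))\cot\tfrac{t-x}2=\gamma\big[\cos t+\cos x-(1+\cos t_0)(1+\tan\tfrac t2\tan\tfrac x2)\big].$$

Since $y'$ is even and has mean zero, only the term $\cos t$ contributes to (11). Therefore $d(e^{jx})=\gamma b_1=q$ for $|x|\le t_0$.

For $t_0<x<2\pi-t_0$ we have $y(x)=0$, and the first integral in (11) is convex in $x$. So $d\le q$ on this arc too. By the maximum principle, $d\le q$ on $\overline{\mathbb D}$.

*Step 3: the two bounds.* By (8), $\kappa\le N(1-f)=d(1)=q$. For the reverse inequality, put

$$V(\xi)=q\log|\xi|^{-2}-(1-|\xi|^2)d(\xi).$$

Step 2 shows that $V\ge0$. The term $(1-|\xi|^2)d(\xi)$ equals the Poisson integral of $|f|^2$ minus $|f(\xi)|^2$. Hence $\Delta V=4|f'|^2-4\pi q\delta_0$.

The function $V$ vanishes on the circle. Along the open arc $|t|<t_0$, both $f$ and $V$ are smooth up to the boundary, and the radial derivative of $V$ is $2(d-q)=0$.

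Let $\tilde v=V\circ f^{-1}$ on $f(\mathbb D)$, and $\tilde v=0$ elsewhere in $\Omega$. If $\varphi\in C_c^\infty(\Omega)$, then $\varphi\circ f$ vanishes near the remaining arc, by Step 1. Green's formula in $\mathbb D$ gives

$$\int_\Omega\tilde v\,\Delta\varphi=4\int_{f(\mathbb D)}\varphi-4\pi q\varphi(0).$$

So $|z-1|^2-\tilde v$ satisfies (3). It vanishes at $1$, because $1\notin f(\mathbb D)$. Thus $v_{\delta_1,q}(1)=0$ and $\kappa\ge q$.

Finally, as $t_0\to0$, (9) and (10) give $A_m\sim20/t_0^2$ and $\kappa\sim3\pi/(5t_0)$. ∎

For $A_m=3$, $5$ and $10$, formula (10) gives $\kappa\approx1.024$, $1.147$ and $1.466$.

The sensitivity bound $\|1-T\|_\infty<M$ is the specification $K=\{k:|1/k-1|\le1/M\}$, for which $\Omega=\{|z-1|<M\}$. This constraint is convex, and a classical Jensen argument evaluates $\kappa$.

**Theorem 2.6.2 (Price of a sensitivity bound).** *Let $1<M<2$. Choose $t_1\in(0,\pi)$ such that*

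$$\log M=\frac1\pi\int_0^{t_1}\log\frac{\sin(t_1/2)}{\sin(t/2)}\,dt .$$

*Then*

$$\kappa=\frac{M^2(t_1+\sin t_1)}{4\pi\sin^2(t_1/2)} .$$

*Proof.* The right side of the equation for $t_1$ increases from $0$ to $\log2$, so $t_1$ exists. Put $\ell=M^2/(4\sin^2(t_1/2))$. Let $S_*$ be the outer function with $S_*(0)>0$ and $|S_*|^2=\min(M^2,\ell|1-w|^2)$ on the circle. The choice of $t_1$ gives $S_*(0)=1$, so $\kappa\le N(S_*)$ by (8).

For $f\in\mathcal A$, Jensen's inequality gives $\int\log|1-f|^2dt\ge0$. At each point of the circle, $X=|S_*|^2$ minimizes $X/|1-w|^2-\ell\log X$ over $0<X\le M^2$. Integrating gives $N(1-f)\ge N(S_*)$. Hence $\kappa=N(S_*)$, which is the stated value. ∎

For $M=1.4$ this gives $\kappa\approx1.143$.

### 2.7 Finding the growth exponent of the fractional filter

For an FOPTD process, the controller of [8] gives

$$T(s)=\frac{e^{-\theta s}}{1+\lambda s^\beta},\qquad\lambda>0 .$$

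We take $1\le\beta<2$, the range in which its $Q$ is stable and proper. Put $\beta_0=2-2\phi_m/\pi$. This is the order of Bode's ideal loop with phase margin $\phi_m$ [24].

**Theorem 2.7.1 (When the fractional filter has the optimal exponent).** *Fix an FOPTD process with $\theta>0$, and fix $0<\phi_m<\pi/2$. As $A_m\to\infty$, the infimum of $J_1/\theta$ over the robust controllers in each class is $A_m^{\rho+o(1)}$, with $\rho$ as follows.*

| Specification | All LTI controllers | FO filters | Filters with $\beta=1$ |
|---|---|---|---|
| $K_{\rm ind}$ | $1/2$ | $1/\beta_0$ | $1$ |
| $K_{\rm sim}$ | $1/\beta_0$ | $1/\beta_0$ | $1$ |

*Proof.* Scale time so that $\theta=1$. Write $A=A_m$, $\lambda=\ell^\beta$, and

$$\zeta(s)=1/T-1=(1+(\ell s)^\beta)e^s-1 .$$

The filter is robust exactly when $\zeta$ omits $-K$ in $\operatorname{Re}s\ge0$. Since $K_{\rm ind}\subset K_{\rm sim}$, the following four cases prove all the entries.

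*Case (i): upper bound for the filters under $K_{\rm sim}$.* Fix $\beta\in[1,\beta_0)$ and put $\ell=(A+2)^{1/\beta}/\epsilon$. Suppose $\zeta(s)\in-K_{\rm sim}$ for some $s$ with $\operatorname{Re}s\ge0$.

Then $X=(\ell s)^\beta=(1+\zeta)e^{-s}-1$ satisfies $|X|\le A+2$, so $|s|\le\epsilon$. It follows that $|X-\zeta|\le2\epsilon|\zeta|$. On the other hand,

$$|\arg X|\le\beta\pi/2<\pi-\phi_m\le|\arg\zeta| .$$

This is impossible for a small $\epsilon$ that depends only on $\beta$ and $\phi_m$. So the filter is robust, and

$$J_1\le2+2\ell\,\|s^{\beta-1}/(1+s^\beta)\|^2\le C_0A^{1/\beta}.$$

*Case (ii): lower bound for the filters under $K_{\rm ind}$.* The phase lag of $T(j\omega)$ reaches $\pi$ at some $\omega\le\pi$. Robustness at that frequency requires $1+(\pi\ell)^\beta>A-1$. Also $|T(j\omega)|\le1/2$ for $\omega\ge3/\ell$. Hence

$$J_1\ge\frac\ell{12\pi}\ge\frac{(A-2)^{1/\beta}}{12\pi^2}.$$

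It remains to show that $\limsup\beta\le\beta_0$ for robust filters. Suppose instead that $\beta\to\beta_*>\beta_0$ along a sequence with $A\to\infty$. Then $\ell\to\infty$, and $\zeta(s/\ell)\to s^{\beta_*}$ locally uniformly in $\mathbb C_+$. The limit takes the value $-e^{-j\phi_m}\in-K_{\rm ind}$ in $\mathbb C_+$. By Hurwitz's theorem this contradicts robustness.

*Case (iii): lower bound for all controllers under $K_{\rm sim}$.* The disc $|z-1|\le1/3$ lies in $\Omega$. Let $q>\kappa$. On the part of this disc where $v>0$, the function $v-|z-1|^2$ is harmonic. It is positive at $1$, and nonpositive where $v=0$. So it is positive somewhere on the circle $|z-1|=1/3$. By (4),

$$\kappa\ge\frac1{18\max_{|z-1|=1/3}g}. \tag{12}$$

Put $\hat g(\xi)=g(1/\xi)$, extended by zero. This is the Green function of the complement of $1-K_{\rm sim}$ with pole at $\infty$, and it is subharmonic in $\mathbb C$.

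Since $1-K_{\rm sim}$ contains $[1-A,0]$, comparison with the Green function of this segment gives $\hat g\le\log6$ on $|\xi|\le A-1$. Moreover $\hat g$ vanishes on both straight sides of the sector

$$|\arg\xi|<\pi-\phi_m,\qquad|\xi|<A-1 .$$

The map $(\xi/(A-1))^{1/\beta_0}$ takes this sector onto a half-disc. There the harmonic measure of the semicircle is at most $4/\pi$ times the modulus. Hence $\hat g(\xi)\le C_0(|\xi|/(A-1))^{1/\beta_0}$ in the sector. Now (12) gives $\kappa\ge A^{1/\beta_0}/C_0$.

*Case (iv): all controllers under $K_{\rm ind}$.* Theorem 2.6.1 gives $\kappa\ge\sqrt A/C_0$. For the upper bound, fix a univalent $f_0\in\mathcal A$ for the margins $2$ and $\phi_m$. Let $h$ map $\mathbb D$ conformally onto $\mathbb D\setminus(-1,-\epsilon]$ by

$$\frac h{(1-h)^2}=\frac{4\epsilon}{(1+\epsilon)^2}\,\frac w{(1-w)^2}.$$

Then $h(1)=1$ and $h'(1)=(1+\epsilon)/(2\sqrt\epsilon)$. The inequality $|1-h|^2\le2\operatorname{Re}(1-h)$, the Poisson formula and Fatou's lemma give $N(1-h)\le h'(1)$.

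The function $f_0\circ h$ omits the vertical slits in (2), and its real values exceed $f_0(-\epsilon)$. It therefore maps $\mathbb D$ into $\Omega$ if $\epsilon$ is a sufficiently small constant times $1/A$. By (8),

$$\kappa\le N(1-f_0\circ h)\le C_0N(1-h)\le C_0\sqrt A .\qquad∎$$

### 2.8 Disturbance and noise rejection analysis

A unit step disturbance at the process output produces the signal $F_k(T)/s$. Theorem 2.5.1 is therefore also the exact limit for rejecting that disturbance. The controllers (6) have $T(0)=1$, so they leave no offset.

Inverting the frequency gives a result for unstable processes. There $\|T\|^2$ is the output variance caused by unit white measurement noise. Without margins, its infimum for the processes below is $2\sum p_i$ [25].

**Corollary 2.8.1 (Noise cost of margins).** *Let $P$ be real rational of relative degree one, with no zeros in $\operatorname{Re}s\ge0$ and no poles on the imaginary axis. Let $p_1,\dots,p_n$, $n\ge1$, be its unstable poles. Over all LTI controllers that stabilize $kP$ for every $k$ in a specification $K$,*

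$$\inf\|T\|^2=2\,\kappa(K^{-1})\sum_ip_i,\qquad K^{-1}=\{1/k:k\in K\}.$$

*Proof.* Put $S=1-T$. Then $1+(k-1)T=k[1+(k^{-1}-1)S]$. So the range of $S$ must be relatively compact in the domain $\Omega$ belonging to $K^{-1}$.

The function $S(1/s)$ is divisible by the all-pass factor $B$ with zeros $1/p_i$, for which $\theta_e=2\sum p_i$. Also $\|T\|=\|(1-S(1/s))/s\|$. Lemma 2.3.1 gives the lower bound.

Conversely, take $S(s)=f(B(1/s))$ for a polynomial $f\in\mathcal A$. Then $S$, $PS$ and $T/P$ are in $H^\infty$, and the controller $T/(PS)$ stabilizes every $kP$. By Lemma 2.4.1, $\|T\|^2=\theta_ec_1(f)$. Polynomials approach the infimum $\kappa(K^{-1})$ of $c_1$. ∎

### 2.9 Algorithm for determining the nominal IMC controller

**Step 1.** Choose the margins and form $\Omega$.

**Step 2.** Solve the obstacle problem (3) with $\psi=|z-1|^2$. Its constraints are linear in $u$. Locate $\kappa$ by bisection on $q$.

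**Step 3.** Choose $q>\kappa$ and $0<\delta<v(1)$. Compute the Riemann map $\Phi$ of $\{v>\delta\}$ and the point $r=\Phi^{-1}(1)$.

**Step 4.** Replace $\Phi(rw)$ by a normalized Taylor polynomial $p$ of sufficiently high degree.

**Step 5.** Implement (6) in the IMC structure with a sufficiently small $\varepsilon$.

The resulting controller is robust and has ISE below $q\theta_e$. Steps 1–4 do not involve the process, and the delay is never approximated.

## 3. Examples

Both examples of [8] use $A_m=3$ and $\phi_m=65^\circ$. For these independent margins, consider

$$p(w)=0.8w+0.21w^2-0.06w^3+0.05w^4 .$$

With $c=\cos t$, we have $p(e^{jt})=X(c)+jY(c)\sin t$, where

$$X=-0.16+0.98c+0.02c^2-0.24c^3+0.4c^4,\qquad Y=0.86+0.22c-0.24c^2+0.4c^3 .$$

The polynomial $Y$ is increasing and $Y(-1)=0$. So the curve meets the real axis only at $1$ and at $-0.48>-1/2$.

Next, $X<1/2$ on $[-1,0]$, $X$ increases on $[0,1]$, and $X(0.65)<1/2<X(0.66)$. Where the curve meets $\operatorname{Re}z=1/2$, we therefore have

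$$|\operatorname{Im}p|\le Y(0.66)\sqrt{1-0.65^2}<0.773<\tfrac12\cot32.5^\circ .$$

Thus the curve avoids the three slits in (2). By the argument principle, $p\in\mathcal A$.

Since $1-p=(1-w)(1+0.2w-0.01w^2+0.05w^3)$, we get $c_1(p)=1.0426$. Together with Theorem 2.6.1, this gives

$$1.024\le\kappa(K_{\rm ind})\le1.0426 .$$

For comparison, direct integration gives the ISE of the FO filter for $1<\beta<2$:

$$J_1=\theta-\lambda^{1/\beta}\,\frac{\cot(\beta\pi/2)}{\beta\sin(\pi/\beta)} .$$

### 3.1 Example-I

For $G_p=0.43e^{-40s}/(148s+1)$, the design in [8] has $\beta=1.043$ and $\lambda=40.46$. Its ISE is about $57.4$. No LTI controller with the required margins has ISE below $40.96$. Controller (6), with the polynomial above and a small $\varepsilon$, has ISE below $41.71$.

### 3.2 Example-II

For $G_p=e^{-5s}/(0.5s+1)$, the design in [8] has $\beta=1.043$ and $\lambda=4.623$. Its ISE is about $7.18$. The infimum lies between $5.12$ and $5.22$, and the same polynomial gives the upper value.

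## 4. Discussion and Conclusion

For stable scalar processes of the form (1), the trade-off between ISE and margins separates into two factors. The process contributes only its effective delay. The margins contribute only the hitting time of a Hele-Shaw flow. The same separation holds for the worst-case ISE over constant gain and phase perturbations. Near-optimal closed loops are polynomials in the all-pass factor, with a roll-off.

The results also locate the benefit of fractional order. For FOPTD processes with $\phi_m<90^\circ$ and large $A_m$, the FO filter improves on the ISE exponent of the first order filter. Under simultaneous gain and phase perturbations, no LTI controller has a smaller exponent. Under independent margins, the optimal exponent is $1/2$, and the FO filter does not reach it.

The limits are infima, like the classical value $\theta_e$. Control effort and delay margin are not constrained, and both can deteriorate as $\varepsilon\to0$. When a phase margin constraint is active, $\kappa$ is characterized exactly by (5), but no closed form is proved here. Input load disturbances, frequency-dependent uncertainty, and unstable nonminimum phase processes are not covered.

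## References

[1] C. E. Garcia and M. Morari, "Internal model control. 1. A unifying review and some new results," *Ind. Eng. Chem. Process Des. Dev.* 21, 1982.

[2] M. Morari and E. Zafiriou, *Robust Process Control*, Prentice Hall, 1989.

[3] L. Qiu and E. J. Davison, "Performance limitations of non-minimum phase systems in the servomechanism problem," *Automatica* 29, 1993.

[4] J. Chen, L. Qiu and O. Toker, "Limitations on maximal tracking accuracy," *IEEE Trans. Automat. Control* 45, 2000.

[5] W. K. Ho, T. H. Lee, H. P. Han and Y. Hong, "Self-tuning IMC-PID control with interval gain and phase margins assignment," *IEEE Trans. Control Syst. Technol.* 9, 2001.

[6] I. Kaya, "Tuning PI controllers for stable processes with specifications on gain and phase margins," *ISA Trans.* 43, 2004.

[7] W. K. Ho, K. W. Lim and W. Xu, "Optimal gain and phase margin tuning for PID controllers," *Automatica* 34, 1998.

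[8] P. P. Arya and S. Chakrabarty, "Model based fractional order controller design for process plants satisfying desired robustness criteria," arXiv:2002.07476, 2020.

[9] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Automat. Control* 30, 1985.

[10] A. Ringh, J. Karlsson and A. Lindquist, "An analytic interpolation approach to stability margins with emphasis on time delay," arXiv:1912.08734, 2019.

[11] S. Boyd and C. Barratt, *Linear Controller Design: Limits of Performance*, Prentice Hall, 1991.

[12] F. Paganini, "Robust $\mathcal H_2$ performance: guaranteeing margins for LQG regulators," Caltech CDS Technical Report 95-031, 1995.

[13] S. Boyd and C. A. Desoer, "Subharmonic functions and performance bounds on linear time-invariant feedback systems," *IMA J. Math. Control Inform.* 2, 1985.

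[14] E. A. Poletsky, "Holomorphic currents," *Indiana Univ. Math. J.* 42, 1993.

[15] H. Hedenmalm and S. Shimorin, "Hele-Shaw flow on hyperbolic surfaces," *J. Math. Pures Appl.* 81, 2002.

[16] H. Hedenmalm and A. Olofsson, "Hele-Shaw flow on weakly hyperbolic surfaces," arXiv:math/0406368, 2004.

[17] X. Cabré and S. Chanillo, "Stable solutions of semilinear elliptic problems in convex domains," *Selecta Math.* 4, 1998.

[18] L. A. Caffarelli, "The obstacle problem revisited," *J. Fourier Anal. Appl.* 4, 1998.

[19] J. Milnor, *Morse Theory*, Princeton University Press, 1963.

[20] Ch. Pommerenke, *Boundary Behaviour of Conformal Maps*, Springer, 1992.

[21] K. Fan, "A minimax inequality and applications," in *Inequalities III*, Academic Press, 1972.

[22] W. Kaplan, "Close-to-convex schlicht functions," *Michigan Math. J.* 1, 1952.

[23] S. Richter and C. Sundberg, "A formula for the local Dirichlet integral," *Michigan Math. J.* 38, 1991.

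[24] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, 1945.

[25] J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Automat. Control* 52, 2007.
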